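\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Qa}{\mathcal{Q}_\alpha}
\newcommand{\Qni}{\mathcal{Q}_\alpha^{\mathrm{ni}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mj}{\boldsymbol{j}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Does local differential privacy double the dimension?\\ Metric entropy and minimax rates in the adversarial framework}
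\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For density estimation with Sobolev adversarial losses, local differential privacy changes the minimax rate as if the dimension were doubled. We ask whether this holds for an arbitrary discriminator class, whose dimension is measured by the entropy exponent $\gamma$ of its convex hull. We first prove a lower bound showing that, over an $\LL_2$ ball of densities, no class does better than the doubling rule predicts. Next, we show that the rule always locates the elbow correctly: the critical exponent for the parametric rate moves from $2$ to $1$. Beyond the elbow the rule fails, and for $1<\gamma<2$ the possible exponents of the rate fill exactly the interval $[1/\gamma-1/2,\,1/(2\gamma)]$. Finally, we compute the rates for one-hidden-layer neural network discriminators. For ReLU networks, the parametric rate survives privacy only in dimensions one and two.
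\end{abstract}

\section{Introduction}

We study how the minimax rate of locally private density estimation depends on the size of the discriminator class that defines the loss.

\paragraph{Adversarial losses under local differential privacy.}
Let $X_1,\ldots,X_n$ be independent with density $f$ on $[0,1]^d$. Individual $i$ releases $Z_i\sim Q_i(\cdot\,|X_i,Z_1,\ldots,Z_{i-1})$, with values in a standard Borel space. The mechanism $Q=(Q_i)_i$ is $\alpha$-locally differentially private ($\alpha$-LDP) if
\begin{equation}\label{eq:ldp}
Q_i(\cdot\,|x,z_1,\ldots,z_{i-1})\leq e^\alpha\, Q_i(\cdot\,|x',z_1,\ldots,z_{i-1})\qquad\text{for all } i,x,x',z_1,\ldots,z_{i-1}.
\end{equation}
We write $\Qa$ for the set of these mechanisms, and $\Qni$ for the non-interactive ones, in which $Q_i$ ignores the earlier releases. A bounded subset $\G$ of $\LL_2=\LL_2([0,1]^d)$, called the discriminator class, defines a loss and a minimax risk over a set of densities $\F$:
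$$
d_\G(f_1,f_2)=\sup_{g\in\G}\Big|\int (f_1-f_2)g\Big|,\qquad
\rho_n(\F,\G,\Qa)=\inf_{Q\in\Qa}\inf_{\tilde f}\sup_{f\in\F}\E\big[d_\G(\tilde f,f)\big].
$$
Here $\tilde f$ is any estimator based on $Z=(Z_1,\ldots,Z_n)$. Throughout, $\alpha$ belongs to $(0,A]$ and
$$N=n\alpha^2\geq 2.$$

\paragraph{The doubling rule.}
Let $\F$ and $\G$ be Sobolev balls of smoothness $\beta$ and $\delta$. Without privacy, the rate is $\max\{n^{-\frac{\beta+\delta}{2\beta+d}},n^{-1/2}\}$ \cite{liang}. Under local privacy and for $\delta\neq d$, \cite{albert} obtain $\max\{N^{-\frac{\beta+\delta}{2\beta+2d}},N^{-1/2}\}$, and point out that $d$ has become $2d$. In particular the elbow, where the parametric rate begins, moves from $\delta=d/2$ to $\delta=d$. Their upper bound comes from privatizing dyadic blocks of Fourier coefficients separately.

The rule can be stated without reference to smoothness. The loss only depends on the symmetric convex hull of $\G$. Suppose that the logarithm of the number of $\LL_2$ balls of radius $\eps$ needed to cover this hull is of order $\eps^{-\gamma}$; a precise definition is given in Section \ref{sect:def}. For a Sobolev ball, $\gamma=d/\delta$. Without privacy, chaining gives the rate $n^{-1/2}$ if $\gamma<2$ and the bound $n^{-1/\gamma}$ if $\gamma>2$, whatever the class (see \cite{vdvw}). This leads to the following question.
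\begin{quote}
\emph{Does local privacy double the entropy exponent of every discriminator class? That is, is the rate $N^{-1/2}$ when $\gamma<1$, and $N^{-1/(2\gamma)}$ when $\gamma>1$ and the density has no smoothness?}
\end{quote}

\paragraph{Contributions.}
The first half of the rule is true, and the second half is true only as a lower bound. Over an $\LL_2$ ball of densities, we obtain the following rates.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
Entropy exponent & Without privacy & Under local privacy\\ \hline
$\gamma<1$ & $n^{-1/2}$ & $N^{-1/2}$\\
$\gamma=1$ & $n^{-1/2}$ & $N^{-1/2}$ up to logarithms\\
$1<\gamma<2$ & $n^{-1/2}$ & between $N^{-\frac1{2\gamma}}$ and $(N/\log N)^{-(\frac1\gamma-\frac12)}$
\end{tabular}
\end{center}
In the last line every intermediate exponent occurs, and both ends are attained up to constants by non-interactive minimax risks. The rule already fails for the neural network distances of \cite{arora}, with one hidden ReLU layer. Their non-private rate is $n^{-1/2}$ in every dimension. We prove that, over Sobolev balls with $\beta\geq1/2$ and for $d\geq4$, their non-interactive private rate is
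$$(N/\log N)^{-\frac{\beta+3/2}{2\beta+d}},$$
and that interaction can remove at most the logarithm.

\paragraph{Related work.}
\cite{liu} settle the critical case $\delta=d$ left open by \cite{albert}, and find the exact logarithmic factor for the Besov balls $B^d_{2,q}$. For a general finite class, \cite{enu} describe the non-interactive sample complexity through an approximate factorization norm, up to factors that include $\log|\G|$. For a net of a class with polynomial entropy, this factor is a power of the accuracy. \cite{nt} study unbiased mean estimation in $\ell_p$ norms, and \cite{bbns} use covering numbers of the data domain for the Euclidean loss. We take the factorization idea from this literature; the task here is to build a factorization from entropy bounds alone. \cite{ding} consider the ReLU loss for synthetic data with a trusted curator, where the exponent $\min\{1,(d+3)/(2d)\}$ stays above $1/2$. We are not aware of an earlier entropy criterion for the private parametric rate, or of locally private rates for neural network discriminators.

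\paragraph{}
Section \ref{sect:general} contains the results for general classes, and Section \ref{sect:nn} those for neural networks. The main proofs are in Section \ref{sect:proofs}, and three auxiliary lemmas are proved in Appendix \ref{sect:compl}. The letters $c$ and $C$ stand for positive constants that can change between occurrences. They never depend on $n$ or $\alpha$. When they carry subscripts, they depend on these only. We write $u\asymp v$ when $c\leq u/v\leq C$.

\section{Results over general discriminator classes}\label{sect:general}

\subsection{Sobolev balls and entropy numbers}\label{sect:def}

Let $\varphi_1=1$, $\varphi_{2j}(t)=\sqrt2\cos(2\pi jt)$, $\varphi_{2j+1}(t)=\sqrt2\sin(2\pi jt)$, and $\varphi_{\mj}(x)=\prod_{i}\varphi_{j_i}(x_i)$. As in \cite{albert}, but allowing $\beta=0$, set
$$
\W^\beta(R)=\Big\{f\in\LL_2\ ;\ \sum_{\mj}\big(j_1^{2\beta}+\cdots+j_d^{2\beta}\big)\ps{f}{\varphi_{\mj}}^2\leq R^2\Big\}.
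$$
We always assume $R^2>d$, and denote by $\F^\beta(R)$ the set of densities in $\W^\beta(R)$. Let $\B(t)$ be the set of densities with $\|f-1\|_2\leq t$. Then $\F^\beta(R)\subset\F^0(R)=\B(r)$, where $r=(R^2/d-1)^{1/2}$.

For a bounded symmetric convex subset $K$ of a Hilbert space $H$ and an integer $m\geq0$, the entropy number $\eps_m(K;H)$ is the infimum of the $\eps$ such that $2^m$ balls of radius $\eps$ cover $K$. Since $K$ contains the segments $[-g,g]$,
\begin{equation}\label{eq:segment}
\sup_{g\in K}\|g\|=\eps_0(K;H)\leq 2^m\eps_m(K;H).
\end{equation}
Let $K_\G$ be the symmetric convex hull of $\{g-\int g\ ;\ g\in\G\}$. The classes $\G$ and $K_\G$ define the same loss between densities. For a bounded density $p$, put
$$
\eps_m(p)=\eps_m(K_\G;\LL_2(p)),\qquad \eps_m=\eps_m(1),\qquad \bar\eps_m=\sup_p\eps_m(p).
$$
The numbers $\bar\eps_m$ express the uniform entropy used in empirical process theory. We say that $\G$ has \emph{entropy exponent} $\gamma$ if
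$$c\,m^{-1/\gamma}\leq\eps_m\leq\bar\eps_m\leq C\,m^{-1/\gamma}\qquad\text{for all }m\geq1.$$
Our general lower bounds use only the first inequality, and our general upper bounds only the last. For $\delta>d/2$, the ball $\W^\delta(1)$ has entropy exponent $d/\delta$, because its entropy numbers are of order $m^{-\delta/d}$ in both $\LL_2$ and $\LL_\infty$ \cite{bs}.

\subsection{Lower bound for every discriminator class}

\begin{theorem}\label{thm:lower}
For every bounded subset $\G$ of $\LL_2$,
\begin{equation}\label{eq:lower1}
\rho_n(\F^0(R),\G,\Qa)\geq c_{A,d,R}\ \sup_{m\geq1}\ \min\Big\{1,\frac m{\sqrt N}\Big\}\,\eps_m.
\end{equation}
Moreover, for every $\beta\geq0$,
\begin{equation}\label{eq:lower2}
\liminf_{N\to\infty}\ \sqrt N\,\rho_n(\F^\beta(R),\G,\Qa)\geq c_A\,\sup_{m\geq1}\,m\,\eps_m.
\end{equation}
\end{theorem}

The proof is given in Section \ref{proof:lower}. With $m=\lceil\sqrt N\rceil$, the bound \eqref{eq:lower1} is of order $N^{-1/(2\gamma)}$, which is the doubled rate. An arbitrary class need not contain sums of bump functions, so the usual hypercube construction is not available. We rely instead on the fact that $n$ private views carry only $O(\sqrt N)$ bits about a density in an $\LL_2$ ball. Let $\PP_f$ be the law of $Z$ when the data have density $f$.

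\begin{proposition}\label{prop:info}
Let $Q\in\Qa$, $t>0$ and $\kappa=e^\alpha(e^\alpha-1)$. There is a probability measure $\bar\PP$ such that
$$\PP_f\leq \exp\big(t\kappa\sqrt n\big)\,\bar\PP\qquad\text{for all }f\in\B(t).$$
\end{proposition}

This square root is the reason for the doubling. The proof, in Section \ref{proof:info}, applies the online gradient descent of \cite{zinkevich} to the private likelihood. The passage from regret to a dominating measure, and from there to a minimax bound, is classical \cite{cbl,yb}.

\subsection{The parametric rate}

\subsubsection{Privacy mechanism and estimator}

Let $\xi$ be a sequence of independent standard Gaussian variables. The Gaussian width of a subset $\mathcal A$ of $\ell_2$, or of a Euclidean space, is $w(\mathcal A)=\sup\E\max_{a\in\mathcal A_0}|\ps a\xi|$, where the supremum is over finite subsets $\mathcal A_0$. It does not increase under linear contractions, and $\|a\|\leq\sqrt{\pi/2}\,w(\mathcal A)$ for $a\in\mathcal A$.

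A \emph{factorization} of a class $\G'$ consists of a measurable map $\Phi:[0,1]^d\to\ell_2$ with $\|\Phi(x)\|\leq1$, and of vectors $a_g\in\ell_2$ such that $g=\ps{a_g}{\Phi}$ almost everywhere for each $g\in\G'$. Let $\Gamma(\G')$ be the infimum of $w(\{a_g\})$ over all factorizations.

Given a factorization, individual $i$ draws a copy $\xi_i$ of $\xi$, independent of the data, and releases $Z_i=(\xi_i,Y_i)$, where $Y_i\in\{-1,1\}$ and
\begin{equation}\label{eq:mech}
\PP(Y_i=y\,|X_i,\xi_i)=\frac12\Big(1+y\,\vartheta\,\|\Phi(X_i)\|\operatorname{sign}\ps{\Phi(X_i)}{\xi_i}\Big),\qquad\vartheta=\tanh(\alpha/2).
\end{equation}
This mechanism is non-interactive, and it is $\alpha$-LDP since $(1+\vartheta)/(1-\vartheta)=e^\alpha$. It is a Gaussian version of the randomizer of \cite{djw}, in the one-bit form also used by \cite{liu}. We estimate $\int fg$ by
$$\hat T(g)=\frac{\sqrt{\pi/2}}{n\vartheta}\sum_{i=1}^nY_i\ps{a_g}{\xi_i},$$
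and take for $\hat f$ an approximate minimizer over $\F$ of $\Delta(f)=\sup_{g\in\G'}|\hat T(g)-\int fg|$.

\begin{proposition}\label{prop:mech}
Let $\F$ be a set of densities in $\LL_2$. Associate a function $g'$ with each $g\in\G$, and let $\G'$ be the set of these functions. Then
$$
\rho_n(\F,\G,\Qni)\leq C_A\frac{\Gamma(\G')}{\sqrt N}+\sup_{g\in\G}\ \sup_{f_1,f_2\in\F}|\ps{g-g'}{f_1-f_2}|.
$$
\end{proposition}

This bias-variance bound is proved in Section \ref{proof:mech}.

\subsubsection{Blocks adapted to the discriminator}

For Sobolev balls, \cite{albert} share the privacy budget between dyadic blocks of the Fourier basis. The next lemma shows that every convex class has a basis and blocks that can play this role.

\begin{lemma}\label{lm:blocks}
Let $K$ be a bounded symmetric convex subset of a finite-dimensional Euclidean space $H$. There are an orthonormal basis $(\phi_i)$ of $H$ and positive weights with $\sum_i\lambda_i^2\leq1$ such that
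$$
\E\sup_{g\in K}\Big|\sum_i\frac{\ps g{\phi_i}}{\lambda_i}\,\xi^{(i)}\Big|\leq C_0\Bigg(\sum_{j\geq0\,;\ 2^j\leq\dim H}\Big(\sqrt{j+1}\ 2^j\,\eps_{2^j}(K;H)\Big)^{2/3}\Bigg)^{3/2},
$$
where the $\xi^{(i)}$ are the coordinates of $\xi$ and $C_0$ is a universal constant.
\end{lemma}

The proof, in Section \ref{proof:blocks}, removes subspaces on which $K$ has small width, one after the other. This scheme goes back to \cite{mp}, and recursive decompositions are also used in central privacy by \cite{ht}. We use the sharp reverse Urysohn inequality of \cite{pp}; see also \cite{bizeul}. With its classical version \cite{pisier}, the results below hold with $j+1$ in place of $\sqrt{j+1}$ and with larger powers of $\log N$ in the upper bounds.

Applied in $\LL_2(p)$, the lemma gives a map $\Phi=(\lambda_i\phi_i)_i$ with $\int\|\Phi\|^2p\leq1$, whereas privacy requires a bound at every point. A convexity argument removes this gap at the cost of a constant.

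\begin{theorem}\label{thm:param}
For every class $\G$ and every set $\F$ of densities in $\LL_2$,
$$
\rho_n(\F,\G,\Qni)\leq C_A\frac{\mathcal E(\G)}{\sqrt N},\qquad\text{where}\qquad
\mathcal E(\G)=\sup_p\Bigg(\sum_{j\geq0}\Big(\sqrt{j+1}\ 2^j\,\eps_{2^j}(p)\Big)^{2/3}\Bigg)^{3/2}.
$$
\end{theorem}

The proof is given in Section \ref{proof:param}. It establishes that a suitable $\Phi$ exists, and we make no claim on the cost of computing it. Without privacy, the bounds of Sudakov and Dudley are built from the quantities $\sqrt m\,\eps_m$. In \eqref{eq:lower2} and Theorem \ref{thm:param}, these are replaced by $m\,\eps_m$. Together, the two results locate the elbow.

\begin{corollary}
Let $\G$ have entropy exponent $\gamma$, and let $\beta\geq0$. If $\gamma<1$, then $\rho_n(\F^\beta(R),\G,\Qa)\asymp N^{-1/2}$ for large $N$, and a non-interactive mechanism attains this rate. If $\gamma>1$, then $\sqrt N\rho_n(\F^\beta(R),\G,\Qa)\to\infty$.
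\end{corollary}

\subsection{Rates beyond the elbow}

Since an arbitrary class bears no relation to the Fourier basis, we now assume no smoothness on the density.

\begin{theorem}\label{thm:beyond}
Let $\G$ have entropy exponent $\gamma\in[1,2)$. Then
$$
c\,N^{-\frac1{2\gamma}}\leq\rho_n(\F^0(R),\G,\Qa)\leq\rho_n(\F^0(R),\G,\Qni)\leq
\begin{cases}C\,N^{-1/2}(\log N)^3&\text{if }\gamma=1,\\[2pt]
C\,(N/\log N)^{-(\frac1\gamma-\frac12)}&\text{if }1<\gamma<2.\end{cases}
$$
\end{theorem}

The proof is given in Section \ref{proof:beyond}. For $\gamma=1$, we have not optimized the power of the logarithm. The entropy does not determine it: the balls of $B^d_{2,q}$ all have exponent $1$, and \cite{liu} find the rates $N^{-1/2}(\log N)^{3/2-1/q}$ for them. For $\gamma>1$, the two bounds differ by a power of $N$, and this gap cannot be reduced. Define
$$\mathcal T_\eta=\big\{x\mapsto j^{-\eta}\varphi_j(x_1)\ ;\ j\geq2\big\}.$$

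\begin{theorem}\label{thm:sharp}
Let $1<\gamma<2$.
\begin{enumerate}
\item For $\G=\W^{d/\gamma}(1)$, both risks in Theorem \ref{thm:beyond} are of order $N^{-1/(2\gamma)}$.
\item For every $\eta$ in $[\frac1\gamma-\frac12,\frac1{2\gamma})$, the class $\G=\W^{d/\gamma}(1)\cup\mathcal T_\eta$ has entropy exponent $\gamma$, and
$$\rho_n(\F^0(R),\G,\Qni)\asymp(N/\log N)^{-\eta},\qquad\rho_n(\F^0(R),\G,\Qa)\geq c\,N^{-\eta}.$$
\end{enumerate}
\end{theorem}

The proof is given in Section \ref{proof:sharp}. Thus Sobolev balls are the most favourable classes of a given entropy. As $\gamma$ approaches $2$, the non-private rate remains $n^{-1/2}$ while the worst private exponent tends to $0$. The theorem also shows that the factor $\sqrt{j+1}$ in Lemma \ref{lm:blocks} is necessary, since without it our proof of Theorem \ref{thm:beyond} would give no logarithm for $\gamma>1$.

\section{Results over neural network discriminators}\label{sect:nn}

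For an integer $s\geq1$, consider the neurons
$$\NN_s=\Big\{x\mapsto(\ps ux-b)_+^s\ ;\ u\in\R^d,\ \|u\|=1,\ |b|\leq\sqrt d\Big\}.$$
The loss $d_{\NN_s}$ is the adversarial loss of one-hidden-layer networks of arbitrary width whose output weights have $\ell_1$ norm at most $1$. The ReLU activation corresponds to $s=1$. Since $\NN_s$ has a Lipschitz parametrization by a bounded finite-dimensional set, the non-private rate is $n^{-1/2}$ for all $d$.

\begin{theorem}\label{thm:nn}
Write $\rho_n=\rho_n(\F^\beta(R),\NN_s,\Qa)$, $\rho_n^{\mathrm{ni}}=\rho_n(\F^\beta(R),\NN_s,\Qni)$ and $\nu=\frac{\beta+s+1/2}{2\beta+d}$. Let $\beta\geq1/2$.
\begin{enumerate}
\item If $d\leq2s$, then $\rho_n\asymp\rho_n^{\mathrm{ni}}\asymp N^{-1/2}$.
\item If $d=2s+1$, then $c\,N^{-1/2}(\log N)^{1/2}\leq\rho_n\leq\rho_n^{\mathrm{ni}}\leq C\,N^{-1/2}(\log N)^2$.
\item If $d\geq2s+2$, then $\rho_n^{\mathrm{ni}}\asymp(N/\log N)^{-\nu}$ and $\rho_n\geq c\,N^{-\nu}$.
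\end{enumerate}
The upper bounds hold for all $\beta\geq0$. For $\beta=0$ and $d\geq2s+2$, one also has $\rho_n^{\mathrm{ni}}\geq c\,N^{-\nu}$. The constants depend on $A,d,s,\beta$ and $R$.
\end{theorem}

The proof is given in Section \ref{proof:nn}. For this class, \cite{sx} show that $\eps_m\asymp m^{-1/\gamma}$ with $\gamma=2d/(d+2s+1)$. The threshold $d=2s+1$ is therefore $\gamma=1$, in agreement with Section \ref{sect:general}. It is the entropy of the convex hull that matters, since that of $\NN_s$ itself is only logarithmic.

Beyond the threshold, the Sobolev ball with the same entropy has $\delta=(d+2s+1)/2$, and its exponent $(\beta+\delta)/(2\beta+2d)$ exceeds $1/4$ in every dimension. In contrast, $\nu$ tends to $0$ as $d$ grows. For $\beta=0$, one has $\nu=1/\gamma-1/2$, so the non-interactive rate for neural networks lies at the slow end of the range in Theorem \ref{thm:beyond}. We do not know whether interaction removes the logarithm in the third case.

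\section{Main proofs}\label{sect:proofs}

The lower bounds use the following description of a mechanism $Q\in\Qa$. Write $z_{<i}=(z_1,\ldots,z_{i-1})$ and $\bar Q_i(\cdot|z_{<i})=\int Q_i(\cdot|x,z_{<i})dx$. By \eqref{eq:ldp}, $Q_i(\cdot|x,z_{<i})$ has a jointly measurable density $1+\zeta_i(z_1,\ldots,z_i,x)$ with respect to $\bar Q_i(\cdot|z_{<i})$. We view $\zeta_i$ as a random function of $x$. After modification on null sets,
\begin{equation}\label{eq:score}
e^{-\alpha}\leq1+\zeta_i\leq e^\alpha,\qquad\int\zeta_i(x)dx=0,\qquad\|\zeta_i\|_2\leq e^\alpha-1\leq e^A\alpha.
\end{equation}
Under $\PP_f$, the conditional law of $Z_i$ given the past has density $1+\ps{\zeta_i}f\geq e^{-\alpha}$ with respect to $\bar Q_i$. In particular $\E_1\ps{\zeta_i}f=0$, where $\E_1$ refers to the uniform density.

\subsection{Proof of Proposition \ref{prop:info}}\label{proof:info}

The set $\B(t)$ is closed and convex in $\LL_2$. On it, $\ell_i(f)=-\log(1+\ps{\zeta_i}f)$ is convex, and its gradient has norm at most $\kappa$ by \eqref{eq:score}. Let $\lambda=t/(\kappa\sqrt n)$ and $f_1=1$, and let $f_{i+1}$ be the projection of $f_i-\lambda\nabla\ell_i(f_i)$ on $\B(t)$. For $f\in\B(t)$,
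\begin{align*}
\|f_{i+1}-f\|_2^2&\leq\|f_i-f\|_2^2-2\lambda\ps{\nabla\ell_i(f_i)}{f_i-f}+\lambda^2\kappa^2\\
&\leq\|f_i-f\|_2^2-2\lambda\big(\ell_i(f_i)-\ell_i(f)\big)+\lambda^2\kappa^2.
\end{align*}
Summing over $i$ gives, for every value of $Z$,
\begin{equation}\label{eq:regret}
\sum_{i=1}^n\big(\ell_i(f_i)-\ell_i(f)\big)\leq\frac{t^2}{2\lambda}+\frac{\lambda n\kappa^2}2=t\kappa\sqrt n.
\end{equation}
Now $f_i$ is a density that depends on $z_{<i}$ only. Hence the kernels $(1+\ps{\zeta_i}{f_i})\bar Q_i(dz_i|z_{<i})$ define a probability measure $\bar\PP$. The left-hand side of \eqref{eq:regret} equals $\log(d\PP_f/d\bar\PP)$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{proof:lower}

We use the duality of metric entropy. Write $\|h\|_K=\sup_{g\in K}|\ps gh|$.

\begin{theorem}[\cite{ams}]\label{thm:ams}
There are universal constants $C_1,C_2\geq1$ with the following property. Let $K$ be a symmetric convex body in a Euclidean space. If the Euclidean unit ball is covered by $M$ balls of radius $\eps$ for $\|\cdot\|_K$, then $K$ is covered by at most $M^{C_1}$ Euclidean balls of radius $C_2\eps$.
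\end{theorem}

With $2C_2$ in place of $C_2$, this holds for a bounded symmetric convex subset $K$ of any Hilbert space. Indeed, take finitely many points of $K$ at mutual distances greater than $2C_2\eps$. Apply the theorem to their symmetric convex hull, in their linear span, after projecting the centres of the covering on this span. It follows that there are at most $M^{C_1}$ such points, and a maximal family gives the required covering.

Let $\rho$ be larger than the maximal risk of some pair $(Q,\tilde f)$ over a set $\F\subset\B(t)$. Consider elements $f$ of $\F$ at mutual distances greater than $4\rho$ for $d_\G$. The events $\{d_\G(\tilde f,f)\leq2\rho\}$ are disjoint. Each has $\PP_f$-probability at least $1/2$, and hence $\bar\PP$-probability at least $e^{-t\kappa\sqrt n}/2$. Therefore
\begin{equation}\label{eq:cover}
\F\text{ is covered by at most }2e^{t\kappa\sqrt n}\text{ balls of radius }4\rho\text{ for }d_\G,\text{ centred in }\F.
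\end{equation}

\paragraph{Proof of \eqref{eq:lower1}.}
Let $H$ be the space of functions of $\LL_2$ with zero integral, and let $t\leq\min\{1,r\}$. If $h\in H$ has norm at most $1$, with positive and negative parts $h_\pm$, then $\int h_+=\int h_-\leq1/2$. Thus
\begin{equation}\label{eq:diff}
th=f_+-f_-,\qquad\text{where}\quad f_\pm=1+t\Big(h_\pm-\int h_\pm\Big)\in\B(t)\subset\F^0(R).
\end{equation}
By \eqref{eq:cover} with $\F=\B(t)$, the unit ball of $H$ is covered by $4e^{2t\kappa\sqrt n}$ balls of radius $8\rho/t$ for $\|\cdot\|_{K_\G}$. By duality,
$$\eps_m\leq16\,C_2\,\rho/t\qquad\text{as soon as}\qquad C_1\big(2+3t\kappa\sqrt n\big)\leq m.$$
For $m\geq m_0=\lceil4C_1\rceil$, we may take $t=\min\{1,r,m/(6C_1\kappa\sqrt n)\}$. Since $\alpha\leq\kappa\leq e^{2A}\alpha$, this gives the term of index $m$ in \eqref{eq:lower1}. The indices $m<m_0$ follow, because $\eps_m\leq2^{m_0}\eps_{m_0}$ by \eqref{eq:segment}.

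\paragraph{Proof of \eqref{eq:lower2}.}
Fix $m\geq m_0$ and $0<\eps<\eps_m$. The set $K_\G$ contains $2^m+1$ points at mutual distances greater than $\eps$. The same is true of its projection $\Pi_VK_\G$ on the span $V$ of sufficiently many non-constant Fourier functions, so that $\eps_m(\Pi_VK_\G;V)\geq\eps/2$.

Let $t=m/(6C_1\kappa\sqrt n)$, which tends to $0$. As $V$ is finite-dimensional and $R^2>d$, the set $\{1+th\ ;\ h\in V,\ \|h\|_2\leq1\}$ is contained in $\F^\beta(R)\cap\B(t)$ for large $N$. We apply \eqref{eq:cover} to this set, and then duality in $V$. This yields $\eps/2\leq8C_2\rho/t$, that is, $\sqrt N\rho\geq c_Am\eps$. The indices $m<m_0$ are treated as before. \qed

\subsection{Proof of Proposition \ref{prop:mech}}\label{proof:mech}

Fix a factorization of $\G'$ with finite width $w$. By separability of $\ell_2$, suprema over $\G'$ may be restricted to a countable subclass. For a unit vector $v$, one has $\E[\ps a\xi\operatorname{sign}\ps v\xi]=\sqrt{2/\pi}\,\ps av$. Hence \eqref{eq:mech} gives $\E[Y_i\ps{a_g}{\xi_i}|X_i]=\vartheta\sqrt{2/\pi}\,g(X_i)$, and $\hat T(g)$ is unbiased.

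Let $\sigma_1,\ldots,\sigma_n$ be independent random signs. The sign $\sigma_iY_i$ is independent of $\xi_i$, so the sequences $\sigma_iY_i\xi_i$ are independent copies of $\xi$. By symmetrization, at the true density $f$,
$$
\E\Delta(f)\leq\frac{2\sqrt{\pi/2}}{n\vartheta}\ \E\sup_{g\in\G'}\Big|\sum_{i=1}^n\sigma_iY_i\ps{a_g}{\xi_i}\Big|=\frac{\sqrt{2\pi}\,w}{\vartheta\sqrt n}.
$$
Fix $\eps>0$ and a dense sequence in $\F$. Let $\hat f$ be its first term satisfying $\Delta(\hat f)\leq\inf_\F\Delta+\eps$. Then $d_{\G'}(\hat f,f)\leq2\Delta(f)+\eps$. Since $\hat f$ and $f$ both lie in $\F$, replacing $\G'$ by $\G$ costs at most the second term of the proposition. We conclude with $\vartheta\geq c_A\alpha$. \qed

\subsection{Proof of Lemma \ref{lm:blocks}}\label{proof:blocks}

We state the reverse Urysohn inequality in terms of Gaussian width. Let $B_2^m$ be the Euclidean unit ball, and let $|\cdot|$ denote volume.

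\begin{theorem}[\cite{pp}]\label{thm:pp}
For every symmetric convex body $K\subset\R^m$, there is a volume-preserving linear map $T$ such that $w(TK)\leq C\sqrt{m\log(em)}\,(|K|/|B_2^m|)^{1/m}$, where $C$ is universal.
\end{theorem}

We may assume that $K$ is closed and different from $\{0\}$. Then $\delta_j=\eps_{2^j}(K;H)$ is positive by \eqref{eq:segment}. We write $\Pi_E$ for the orthogonal projection on a subspace $E$.

\paragraph{Removing one subspace.}
Let $H'\subset H$ have dimension $m$, with $2^j\leq m<2^{j+1}$. We claim that $H'$ contains a subspace $E\neq\{0\}$ such that
\begin{equation}\label{eq:onestep}
w(\Pi_EK)\leq C\,\sqrt{j+1}\ 2^{-j/2}\,\delta_j\,\dim E.
\end{equation}
Let $K'=\Pi_{H'}K$. If $K'$ does not span $H'$, take $E$ orthogonal to it. Otherwise $K'$ is a convex body in $H'$. It is covered by $2^m$ balls of any radius greater than $\delta_j$, so $(|K'|/|B_2^m|)^{1/m}\leq2\delta_j$.

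Let $T$ be given by Theorem \ref{thm:pp} for $K'$. By polar decomposition we may take $T$ positive definite, with eigenvalues $t_1\geq\cdots\geq t_m$ whose product is $1$. Since $\prod_{q=1}^m(q\,t_q)=m!\geq(m/e)^m$, there is an index $q$ with $t_q\geq m/(eq)$. Let $E$ be spanned by the first $q$ eigenvectors. The operator $\Pi_ET^{-1}$ has norm $1/t_q$ and maps $TK'$ onto $\Pi_EK$. Hence
$$w(\Pi_EK)\leq\frac{w(TK')}{t_q}\leq\frac{eq}m\,C\sqrt{m\log(em)}\ 2\delta_j,$$
which proves \eqref{eq:onestep}.

\paragraph{Forming the blocks.}
Start from $H'=H$, replace $H'$ by the orthogonal complement of $E$ in $H'$, and repeat until nothing is left. Let $H_j$ be the sum of the subspaces removed at the steps where $2^j\leq\dim H'<2^{j+1}$. The $H_j$ form an orthogonal decomposition of $H$, and $d_j=\dim H_j<2^{j+1}$. Summing \eqref{eq:onestep} over these steps gives
$$\sqrt{d_j}\ w(\Pi_{H_j}K)\leq C\,b_j,\qquad\text{where}\quad b_j=\sqrt{j+1}\ 2^j\delta_j.$$
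Let $S=\sum_{2^j\leq\dim H}b_j^{2/3}$. Choose an orthonormal basis in each non-trivial $H_j$, and give its elements the weight $\lambda_i=b_j^{1/3}(Sd_j)^{-1/2}$. Then $\sum_i\lambda_i^2\leq1$, and the expectation in the lemma is at most
$$\sum_j(Sd_j)^{1/2}\,b_j^{-1/3}\,w(\Pi_{H_j}K)\leq C\,S^{3/2}.$$
This proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm:param}}\label{proof:param}

Assume that $D=C_0\,\mathcal E(\G)$ is finite. We apply Proposition \ref{prop:mech} with $g'=g-\int g$, for which the bias term vanishes. It is then enough to prove that $\Gamma(K_\G)\leq\sqrt3D$.

Let $P_\ell g$ be the function obtained by averaging $g$ on each of the $M=2^{\ell d}$ dyadic cubes of side $2^{-\ell}$. By Lemma \ref{lm:compact}, it suffices to show that $\Gamma(P_\ell K_0)\leq\sqrt3D$ for every $\ell$ and every finite $K_0\subset K_\G$. We identify $P_\ell g$ with a vector $\bar g\in\R^M$. For a positive definite $M\times M$ matrix $\Sigma$, set
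$$F(\Sigma)=\E\max_{g\in K_0}|\bar g^\top W|,\qquad W\text{ centred Gaussian with covariance }\Sigma^{-1}.$$

\paragraph{The function $F$ is convex.}
Given $\Sigma_0$ and $\Sigma_1$, choose a basis $(v_i)$ of $\R^M$ that is orthonormal for $\Sigma_0$ and orthogonal for $\Sigma_1$, and let $\theta_i=v_i^\top\Sigma_1v_i$. The function
$$\Lambda(\sigma)=\E\max_{g\in K_0}\Big|\sum_i\sigma_i\,\xi^{(i)}\,\bar g^\top v_i\Big|,\qquad\sigma\in\R^M,$$
is convex, and even in each coordinate. It is thus non-decreasing in each coordinate on $\R_+^M$. For $t\in[0,1]$, we have $F((1-t)\Sigma_0+t\Sigma_1)=\Lambda(\sigma)$ with
$$\sigma_i=(1-t+t\theta_i)^{-1/2}\leq1-t+t\theta_i^{-1/2}.$$
Monotonicity and convexity of $\Lambda$ bound this value by $(1-t)F(\Sigma_0)+tF(\Sigma_1)$. Consequently $\mathcal C=\{\Sigma\ ;\ F(\Sigma)\leq D\}$ is convex.

\paragraph{A bound on the average diagonal.}
Let $\mu$ be a probability vector on the cubes with positive entries, and let $p$ be the corresponding step density. The map $P_\ell$ is an orthogonal projection in $\LL_2(p)$. Hence the symmetric convex hull of $P_\ell K_0$ has entropy numbers at most $\eps_m(p)$ in $\LL_2(\mu)$.

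Let $(\phi_i,\lambda_i)$ be given by Lemma \ref{lm:blocks} for this hull, and put $\Sigma=\sum_i\lambda_i^2\phi_i\phi_i^\top$. Then $\Sigma^{-1}=\sum_i\lambda_i^{-2}(\mu\phi_i)(\mu\phi_i)^\top$, where $\mu\phi_i$ is the entrywise product. So $F(\Sigma)$ is the expectation bounded in that lemma, and
\begin{equation}\label{eq:avg}
\Sigma\in\mathcal C,\qquad\sum_x\mu_x\Sigma_{xx}=\sum_i\lambda_i^2\leq1.
\end{equation}

\paragraph{A bound on the whole diagonal.}
Suppose that no element of $\mathcal C$ has its diagonal in $(-\infty,3)^M$. Separating this open convex set from the convex set of diagonals gives a probability vector $\mu'$ such that $\sum_x\mu'_x\Sigma_{xx}\geq3$ on $\mathcal C$. Apply \eqref{eq:avg} to the average $\mu$ of $\mu'$ and the uniform vector. It produces $\Sigma\in\mathcal C$ with $\sum_x\mu'_x\Sigma_{xx}\leq2$, a contradiction.

Hence some $\Sigma\in\mathcal C$ has all its diagonal entries below $3$. On the cube $x$, let $\Phi$ be the $x$-th column of $\Sigma^{1/2}/\sqrt3$, and let $a_g=\sqrt3\,\Sigma^{-1/2}\bar g$. This is a factorization of $P_\ell K_0$, of width $\sqrt3F(\Sigma)\leq\sqrt3D$. \qed

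\subsection{Proof of Theorem \ref{thm:beyond}}\label{proof:beyond}

The lower bound is \eqref{eq:lower1} with $m=\lceil\sqrt N\rceil$. For the upper bound, let $\eta=1/\gamma-1/2\in(0,1/2]$, so that $\bar\eps_m\leq Cm^{-\eta-1/2}$. By \eqref{eq:segment}, $\|g\|_\infty=\sup_p\|g\|_{\LL_2(p)}\leq2\bar\eps_1$ on $K_\G$.

Fix an integer $L\geq0$. We construct sets $[0,1]^d=\Omega_0\supset\cdots\supset\Omega_{L+1}$, stopping early if one of them is negligible. Given $\Omega_k$, let $p_k$ be the uniform density on it. Lemma \ref{lm:width} provides a subspace of $\LL_2(p_k)$ of dimension $2^{L-k}$ whose orthogonal projection $\Pi_k$ satisfies
$$\|g-\Pi_kg\|_{\LL_2(p_k)}\leq C\,2^{-\eta(L-k)}\qquad\text{for all }g\in K_\G.$$
Apply Lemma \ref{lm:blocks} to $\Pi_kK_\G$. With $\Phi_k=(\lambda_i\phi_i)_i$ and $a_{g,k}=(\lambda_i^{-1}\int g\phi_ip_k)_i$, we have $\Pi_kg=\ps{a_{g,k}}{\Phi_k}$ on $\Omega_k$, $\int\|\Phi_k\|^2p_k\leq1$, and
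$$w_k:=w(\{a_{g,k}\ ;\ g\in K_\G\})\leq C\Bigg(\sum_{j=0}^{L-k}\Big(\sqrt{j+1}\ 2^{j(1/2-\eta)}\Big)^{2/3}\Bigg)^{3/2}.$$
Set $\Omega_{k+1}=\{x\in\Omega_k\ ;\ \|\Phi_k(x)\|>2\}$. Markov's inequality gives $|\Omega_{k+1}|\leq|\Omega_k|/4$.

Define $g'=\Pi_kg$ on $\Omega_k\setminus\Omega_{k+1}$, and $g'=0$ on $\Omega_{L+1}$. Since $\eta\leq1/2$,
\begin{equation}\label{eq:approx1}
\|g-g'\|_2^2\leq C\sum_{k=0}^L4^{-k}\,2^{-2\eta(L-k)}+C\,4^{-L}\leq C\,2^{-2\eta L}.
\end{equation}
The maps $\frac12\Phi_k\mathbf 1_{\Omega_k\setminus\Omega_{k+1}}$ have disjoint supports, so their concatenation has norm at most $1$. With the vectors $(2a_{g,k})_k$, it is a factorization of the class $\G'$ of the functions $g'$. Hence
\begin{equation}\label{eq:approx2}
\Gamma(\G')\leq2\sum_{k=0}^Lw_k\leq\begin{cases}C\sqrt{L+1}\ 2^{L(1/2-\eta)}&\text{if }\eta<1/2,\\ C(L+1)^3&\text{if }\eta=1/2.\end{cases}
\end{equation}
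The set $\F^0(R)$ has diameter at most $2r$ in $\LL_2$, so Proposition \ref{prop:mech} bounds the risk by $C\,\Gamma(\G')N^{-1/2}+C2^{-\eta L}$. The choice $2^L\asymp N/\log N$ gives the result. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}\label{proof:sharp}

The next lemma also serves for neural networks. It is a form of the standard argument for private selection, in which one perturbation is hidden among many almost orthogonal ones \cite{djw,ullman}.

\begin{lemma}\label{lm:select}
Let $\F$ contain the uniform density and a measurable family $(f_\omega)$, where $\omega$ has law $\pi$. Assume that $\int\ps\phi{f_\omega-1}^2d\pi(\omega)\leq v\|\phi\|_2^2$ for all $\phi\in\LL_2$. Let $c_0=e^{-3A}/4$ and $\Delta>0$.
\begin{enumerate}
\item If $d_\G(f_\omega,1)\geq\Delta$ for all $\omega$, and $Nv\leq c_0$, then $\rho_n(\F,\G,\Qa)\geq\Delta/4$.
\item If $\pi\{\omega'\,;\,d_\G(f_\omega,f_{\omega'})<\Delta\}\leq\pi_0\leq1/16$ for all $\omega$, and $Nv\leq c_0\log(1/\pi_0)$, then $\rho_n(\F,\G,\Qni)\geq\Delta/4$.
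\end{enumerate}
\end{lemma}

\begin{proof}
Let $U_i=\ps{\zeta_i}{f_\omega-1}$. By \eqref{eq:score}, $\int\sum_i\E_1U_i^2\,d\pi\leq e^{2A}Nv$.

1. We have $-\log(1+U_i)\leq-U_i+U_i^2/(1+U_i)\leq-U_i+e^AU_i^2$ and $\E_1U_i=0$. Hence $\KL(\PP_1,\PP_{f_\omega})\leq1/2$ for some $\omega$. By Pinsker's inequality, these two laws are within $1/2$ in total variation. The risks at $1$ and at $f_\omega$ therefore add up to at least $\Delta/2$.

2. The laws are now products, so $\KL(\PP_{f_\omega},\PP_1)\leq\sum_i\E_1U_i^2$. The divergence of the joint law of $(\omega,Z)$ from $\pi\otimes\PP_1$ is thus at most $\frac14\log(1/\pi_0)$. By the triangle inequality, the event $\{d_\G(\tilde f,f_\omega)<\Delta/2\}$ has probability at most $\pi_0$ under $\pi\otimes\PP_1$. By the data processing inequality, its probability under the joint law is at most $(\frac14\log(1/\pi_0)+\log2)/\log(1/\pi_0)\leq1/2$.
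\end{proof}

\paragraph{First point.}
The lower bound is in Theorem \ref{thm:beyond}. The upper bound is that of \cite{albert} read at $\beta=0$; we derive it in the form needed for the second point. Let $\delta=d/\gamma<d$ and $\sigma_{\mj}=(\sum_ij_i^{2\delta})^{-1/2}$. For $\mj$ ranging over $\{1,\ldots,J\}^d$, let $g'$ be the projection of $g$ on the span of the $\varphi_{\mj}$, and let $S=\sum_{\mj}\sigma_{\mj}\leq CJ^{d-\delta}$. Take
$$\Phi=(2^dS)^{-1/2}\big(\sigma_{\mj}^{1/2}\varphi_{\mj}\big)_{\mj},\qquad a_g=(2^dS)^{1/2}\big(\sigma_{\mj}^{-1/2}\ps g{\varphi_{\mj}}\big)_{\mj}.$$
By the Cauchy--Schwarz inequality, the width is at most $2^{d/2}S$. Moreover $\|g-g'\|_2\leq J^{-\delta}$. Proposition \ref{prop:mech} with $J\asymp N^{1/(2d)}$ gives the bound $CN^{-1/(2\gamma)}$.

\paragraph{Second point.}
By \cite{bp}, the symmetric convex hull of a sequence with $\|x_j\|\leq j^{-\eta}$ in a Hilbert space has entropy numbers at most $C_\eta m^{-\eta-1/2}$. Thus $\mathcal T_\eta$ satisfies $\bar\eps_m\leq Cm^{-\eta-1/2}\leq Cm^{-1/\gamma}$. The hull of a union lies in the sum of the two hulls and contains each of them, so $\G$ has exponent $\gamma$.

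For the upper bound, approximate the Sobolev ball as above, and $\mathcal T_\eta$ as in \eqref{eq:approx1} and \eqref{eq:approx2}. Concatenating two factorizations shows that $\Gamma(\G_1'\cup\G_2')\leq\sqrt2\,(\Gamma(\G_1')+\Gamma(\G_2'))$. The risk is then at most $CN^{-1/(2\gamma)}+C(N/\log N)^{-\eta}$, and the second term dominates.

For the lower bounds, let $\tau=\min\{r,1/2\}$ and $f_j(x)=1+\tau\varphi_j(x_1)$, with $j$ uniform in $\{2,\ldots,M+1\}$. Lemma \ref{lm:select} applies with $v=\tau^2/M$, $\Delta=\tau(M+1)^{-\eta}$ and $\pi_0=1/M$. For a large constant $C'$, take $M=\lceil C'N\rceil$ in its first part and $M=\lceil C'N/\log N\rceil$ in its second part. In the latter case, we use $\log(N/\log N)\geq\frac12\log N$. \qed

\subsection{Proof of Theorem \ref{thm:nn}}\label{proof:nn}

\paragraph{Upper bounds.}
Let $V_\ell$ be the nested spaces of piecewise polynomials of Lemma \ref{lm:poly}, with projections $\Pi_\ell$, and let $V_{-1}=\{0\}$. Let $\Phi_\ell$ be the vector formed by an orthonormal basis of the orthogonal complement of $V_{\ell-1}$ in $V_\ell$, and let $a_{g,\ell}=\int g\Phi_\ell$. By that lemma,
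$$\|\Phi_\ell(x)\|\leq B_\ell:=C2^{\ell d/2},\qquad\|a_{g,\ell}\|\leq\|g-\Pi_{\ell-1}g\|_2\leq C2^{-\ell(s+1/2)}\quad\text{for }g\in\NN_s.$$
The map $(u,b)\mapsto a_{g,\ell}$ is Lipschitz, uniformly in $\ell$. Its range is therefore covered by $(1+C/\eps)^{d+1}$ balls of radius $\eps$. Dudley's inequality gives
$$B_\ell\,w(\{a_{g,\ell}\ ;\ g\in\NN_s\})\leq C\,b_\ell,\qquad\text{where}\quad b_\ell=\sqrt{\ell+1}\ 2^{\ell(d-2s-1)/2}.$$
Let $S=\sum_{\ell\leq L}b_\ell^{2/3}$ and $\lambda_\ell=b_\ell^{1/3}S^{-1/2}$. The map $(\lambda_\ell\Phi_\ell/B_\ell)_{\ell\leq L}$ and the vectors $(B_\ell a_{g,\ell}/\lambda_\ell)_{\ell\leq L}$ form a factorization of $\Pi_L\NN_s$, of width at most $CS^{3/2}$. For the bias, note that $\ps{g-\Pi_Lg}f=\ps{g-\Pi_Lg}{f-\Pi_Lf}$. Proposition \ref{prop:mech} and Lemma \ref{lm:poly} then give
$$\rho_n^{\mathrm{ni}}\leq C\,S^{3/2}N^{-1/2}+C\,2^{-L(\beta+s+1/2)}.$$
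If $d\leq2s$, then $S$ is bounded and we let $L\to\infty$. If $d=2s+1$, then $S^{3/2}\leq(L+1)^2$ and we take $2^L\asymp N$. If $d\geq2s+2$, then $S^{3/2}\leq Cb_L$ and we take $2^L\asymp(N/\log N)^{1/(2\beta+d)}$.

\paragraph{Ridge perturbations.}
The lower bounds use oscillating ridge functions, as in the ridgelet analysis of \cite{candes}. Let $x_0$ be the centre of the cube. Let $\chi$ be smooth and compactly supported in $(0,1)^d$, with $0\leq\chi\leq1$, and equal to $1$ on the ball of radius $1/4$ around $x_0$. Let $\psi\neq0$ be the $d$-th derivative of a smooth function compactly supported in $(-1,1)$. Let $\pi$ be the uniform law of $\omega=(u,b)$ on $\mathbb S^{d-1}\times[-1/8,1/8]$. For a power of two $k\geq k_0$, where $k_0\geq16$ is a large constant, set
$$\psi_{k,\omega}(x)=\psi\big(k(\ps u{x-x_0}-b)\big),\qquad h_{k,\omega}=\chi\psi_{k,\omega}-\int\chi\psi_{k,\omega}.$$
In the cube, $\psi_{k,\omega}$ is supported in a slab of volume at most $C/k$. We need four facts.

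\smallskip\noindent\emph{(a) Regularity.} The function $h_{k,\omega}$ is smooth, periodic and bounded by $C$, and it has zero integral. Its derivatives of order $q\geq0$ have $\LL_2$ norm at most $C_{q,d}\,k^{q-1/2}$. By Parseval's identity, and by H\"older's inequality when $\beta$ is not an integer, $h_{k,\omega}\in\W^\beta(Ck^{\beta-1/2})$. For $\beta\geq1/2$, there is thus a constant $c_1$ such that
\begin{equation}\label{eq:member}
f_{k,\omega}=1+\tau k^{s+1}h_{k,\omega}\in\F^\beta(R)\qquad\text{whenever}\quad0<\tau\leq c_1k^{-(\beta+s+1/2)}.
\end{equation}

\noindent\emph{(b) Almost orthogonality.} For all $\phi\in\LL_2$, with the sum running over powers of two,
\begin{equation}\label{eq:bessel}
\sum_kk^{d+1}\int\ps\phi{h_{k,\omega}}^2d\pi(\omega)\leq C\|\phi\|_2^2.
\end{equation}
Indeed, let $\phi_0=\chi(\phi-\int\phi)$, extended by zero to $\R^d$. Then $\ps\phi{h_{k,\omega}}=\ps{\phi_0}{\psi_{k,\omega}}$. As a function of $b\in\R$, this quantity has a Fourier transform of modulus $k^{-1}|\hat\psi(t/k)|\,|\hat\phi_0(tu)|$ at $t$. Plancherel's identity and polar coordinates give
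$$\int\ps\phi{h_{k,\omega}}^2d\pi(\omega)\leq Ck^{-d-1}\int_{\R^d}\Psi(\|y\|/k)\,|\hat\phi_0(y)|^2dy,\qquad\Psi(t)=t^{1-d}|\hat\psi(t)|^2.$$
Since $|\hat\psi(t)|\leq C|t|^d$ and $\hat\psi$ decays rapidly, $\Psi(t)\leq C\min\{t,1/t\}$. Hence $\sum_k\Psi(\|y\|/k)\leq C$, which proves \eqref{eq:bessel}.

\smallskip\noindent\emph{(c) Networks detect ridges.} Every smooth compactly supported $\Theta$ on $\R$ satisfies $\Theta(t)=\frac1{s!}\int\Theta^{(s+1)}(y)(t-y)_+^s\,dy$. This writes $\psi_{k,\omega}$ as a mixture of neurons with total weight $Ck^s$. Their thresholds are at most $\sqrt d/2+1/8+1/k\leq\sqrt d$ in absolute value. Therefore
\begin{equation}\label{eq:detect}
|\ps{\psi_{k,\omega}}{f_1-f_2}|\leq Ck^s\,d_{\NN_s}(f_1,f_2)\qquad\text{for all }f_1,f_2\in\LL_2.
\end{equation}

\noindent\emph{(d) Separation.} The hyperplanes of the slab are within $3/16$ of $x_0$. They cut the ball on which $\chi=1$ in sets of $(d-1)$-dimensional volume at least $c$. For $k_0$ large enough,
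\begin{equation}\label{eq:self}
\ps{\psi_{k,\omega}}{h_{k,\omega}}\geq c/k-C/k^2\geq c_2/k.
\end{equation}
By Markov's inequality and \eqref{eq:bessel} with $\phi=\psi_{k,\omega}$, the set of $\omega'$ such that $\ps{\psi_{k,\omega}}{h_{k,\omega'}}>c_2/(2k)$ has measure at most $Ck^2k^{-d-1}k^{-1}=Ck^{-d}$. With \eqref{eq:detect}, this gives a constant $c_3$ such that, for all $\omega$,
\begin{equation}\label{eq:sep}
d_{\NN_s}(f_{k,\omega},1)\geq c_3\tau,\qquad\pi\big\{\omega'\ ;\ d_{\NN_s}(f_{k,\omega},f_{k,\omega'})<c_3\tau\big\}\leq Ck^{-d}.
\end{equation}

\paragraph{Lower bounds for $\beta\geq1/2$.}
We apply Lemma \ref{lm:select} with $\Delta=c_3\tau$. For a fixed $k$, \eqref{eq:bessel} allows $v=C\tau^2k^{2s+1-d}$.
\begin{description}
\item[Case 1.] Fix $k$ and take $\tau=cN^{-1/2}$ with $c$ small. This gives $\rho_n\geq cN^{-1/2}$ in every dimension.

\item[Case 2.] Let $d=2s+1$. By Case 1, we may assume that $N$ is large. Let $\tau=c'(\log N/N)^{1/2}$ with $c'\leq1$. Then \eqref{eq:member} holds for at least $c\log N$ powers of two $k\geq k_0$, where $c$ does not depend on $c'$. Draw $k$ uniformly among them, independently of $\omega$. Since $2s+2=d+1$, the full sum in \eqref{eq:bessel} allows $v=C\tau^2/\log N$ for the family indexed by $(k,\omega)$. For $c'$ small, $Nv\leq c_0$, and so $\rho_n\geq c(\log N/N)^{1/2}$.

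\item[Case 3.] Take $\tau=c_1k^{-(\beta+s+1/2)}$, so that $v=Ck^{-(2\beta+d)}$, and let $C'$ be a large constant. If $k$ is the first power of two above $C'N^{1/(2\beta+d)}$, the first part of the lemma gives $\rho_n\geq cN^{-\nu}$.

Now let $k$ be the first power of two above $C'(N/\log N)^{1/(2\beta+d)}$. By \eqref{eq:sep} we may take $\pi_0=Ck^{-d}$. For $C'$ large, $\pi_0\leq1/16$ and $\log(1/\pi_0)\geq\frac d{2(2\beta+d)}\log N$, while $Nv\leq C\,(C')^{-(2\beta+d)}\log N$. The second part of the lemma gives $\rho_n^{\mathrm{ni}}\geq c(N/\log N)^{-\nu}$.
\end{description}

\paragraph{Lower bound for $\beta=0$.}
Let $h=ck^{1/2}h_{k,\omega}$ with $c$ small. By (a) and \eqref{eq:diff}, $h=f_+-f_-$ for two densities of $\F^0(R)$. By \eqref{eq:detect} and \eqref{eq:self}, $d_{\NN_s}(f_+,f_-)\geq ck^{-(s+1/2)}$. For a non-interactive mechanism,
$$\KL(\PP_{f_+},\PP_{f_-})\leq\sum_i\E_1\frac{\ps{\zeta_i}h^2}{1+\ps{\zeta_i}{f_-}}\leq e^A\sum_i\E_1\ps{\zeta_i}h^2.$$
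By \eqref{eq:bessel}, the average of the right-hand side over $\omega$ is at most $CNk^{-d}$. If $k$ is the first power of two above $C'N^{1/d}$, the divergence is at most $1/2$ for some $\omega$. The two-point argument of Lemma \ref{lm:select} then gives $\rho_n^{\mathrm{ni}}\geq cN^{-(s+1/2)/d}$. \qed

\appendix
\section{Complementary proofs}\label{sect:compl}

\subsection{From finite classes to a factorization}

\begin{lemma}\label{lm:compact}
Let $K\subset\LL_2$, and let $P_\ell$ be the dyadic averaging operators. If $\Gamma(P_\ell K_0)\leq D$ for all $\ell$ and all finite $K_0\subset K$, then $\Gamma(K)\leq D$.
\end{lemma}

\begin{proof}
Fix $D'>D$. The pairs $\iota=(K_0,\ell)$ form a directed set. For each, choose a factorization $(\Phi^\iota,a^\iota_g)$ of $P_\ell K_0$ of width at most $D'$. Set $a^\iota_g=0$ for $g\notin K_0$, and $U^\iota h=\int h\Phi^\iota$ for $h\in\LL_2$. Then $\|a^\iota_g\|\leq\sqrt{\pi/2}\,D'$ and $\|U^\iota h\|\leq\|h\|_1$.

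By Tychonoff's theorem, all inner products between these vectors converge along a subnet. The limit is a positive semi-definite kernel, so it is the Gram kernel of vectors $a_g$ and $Uh$ in some Hilbert space. The following properties are closed conditions on finite Gram matrices, and pass to the limit: $U$ is linear, $\|Uh\|\leq\|h\|_1$, and every finite set of vectors $a_g$ has width at most $D'$. Moreover $\ps{a_g}{Uh}=\lim\ps{P_\ell g}h=\ps gh$.

Projecting the $a_g$ on the closed range of $U$, which is separable, we may assume that the space is $\ell_2$. Each coordinate of $U$ is a bounded linear form for the $\LL_1$ norm, and is thus given by a function $\Phi_j\in\LL_\infty$. For every finitely supported rational sequence $y$, we have $|\sum_jy_j\Phi_j|\leq\|y\|$ almost everywhere. Hence $\|\Phi\|\leq1$ almost everywhere. Finally $\int h\ps{a_g}\Phi=\int hg$ for all $h\in\LL_2$, so $g=\ps{a_g}\Phi$.
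\end{proof}

\subsection{Approximation by a subspace}

The next estimate is of a classical type; see \cite{cs}.

\begin{lemma}\label{lm:width}
Let $K$ be a bounded symmetric convex subset of a Hilbert space $H$, and let $m\geq1$. Some subspace of dimension at most $m$ is within distance $5\sqrt m\,\eps_m(K;H)$ of every point of $K$.
\end{lemma}

\begin{proof}
Write $\eps=\eps_m(K;H)$ and $t=5\sqrt m\,\eps$. If the claim fails, we can choose $g_1,\ldots,g_m$ in $K$, each at distance greater than $t$ from the span of the previous ones. Their symmetric convex hull has $m$-dimensional volume greater than $(2t)^m/m!$. By covering, this volume is at most $2^m\eps^m|B_2^m|\leq(2\eps)^m(2\pi e/m)^{m/2}$. Since $m!\leq m^m$, we obtain $t<\sqrt{2\pi em}\ \eps$, a contradiction.
\end{proof}

\subsection{Piecewise polynomial approximation}

\begin{lemma}\label{lm:poly}
Fix an integer $q\geq\max\{s,\beta\}$. Let $V_\ell$ be the space of functions that are polynomial of degree at most $q$ on each dyadic cube of side $2^{-\ell}$, and let $\Pi_\ell$ be the orthogonal projection on it.
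\begin{enumerate}
\item Every orthonormal family $(\phi_i)$ in $V_\ell$ satisfies $\sum_i\phi_i^2\leq C2^{\ell d}$.
\item For $g\in\NN_s$, $\|g-\Pi_\ell g\|_2\leq C2^{-\ell(s+1/2)}$.
\item For $f\in\W^\beta(R)$, $\|f-\Pi_\ell f\|_2\leq CR\,2^{-\ell\beta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. By rescaling each cube, $\|\phi\|_\infty\leq C2^{\ell d/2}\|\phi\|_2$ on $V_\ell$. Apply this to $\phi=\sum_i\phi_i(x)\phi_i$ at the point $x$.

2. The function $g$ is a polynomial on each cube that misses the hyperplane $\{\ps ux=b\}$. The other cubes have total volume at most $C2^{-\ell}$, and $|g|\leq C2^{-\ell s}$ on them.

3. Let $J=2^\ell$, and let $f_J$ be the Fourier projection of $f$ on the indices in $\{1,\ldots,J\}^d$. Then $\|f-f_J\|_2\leq RJ^{-\beta}$, and the derivatives of order $q+1$ of $f_J$ have $\LL_2$ norm at most $CRJ^{q+1-\beta}$. The Poincar\'e inequality of order $q+1$, applied on each cube, gives $\|f_J-\Pi_\ell f_J\|_2\leq CJ^{-(q+1)}RJ^{q+1-\beta}=CRJ^{-\beta}$.
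\end{proof}

\end{document}
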